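# Optimal online landmark selection and signed Christoffel functions

Claude

*Autonomous unpublished manuscript*

## Abstract

In online row sampling, data points arrive one at a time, and each must be discarded or kept with a weight that is never revised. The kept points, called landmarks, should give a spectral approximation of the regularized covariance at all times. The optimal order of the number of landmarks was known only in expectation, for a randomized algorithm and a stream fixed in advance. We give a deterministic rule that keeps at most $2\varepsilon^{-2}\log\det(\mathbb I+K/\lambda)$ landmarks at accuracy $1\pm\varepsilon$ on every stream, including adaptively chosen ones. Here $K$ is the kernel matrix and $\lambda$ the regularization. The rule compares two regularized Christoffel functions with signed weights. We also determine the exact minimax constant. At distortion $\kappa$, it is $1/\log S(\kappa)$, where $S$ is Specht's ratio. Our rule attains this constant, and neither randomness nor knowledge of the whole stream can improve it.

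## 1 Introduction

Kernel methods are often made smaller by replacing the data with a weighted subset of landmarks. When the data form a stream, one may have to choose this subset on the fly, for instance because each kept point is transmitted at once. This is the online row sampling problem of Cohen, Musco and Pachocki (2016). In sequential learning there is a further difficulty: the next point may depend on the landmarks chosen so far. This happens in Gaussian process optimization, where Calandriello et al. (2019) draw a new dictionary at every step.

The natural measure of complexity is $\Gamma=\log\det(\mathbb I+K/\lambda)$. This paper settles two questions.

- Do $O(\Gamma/\varepsilon^2)$ irrevocably chosen landmarks suffice when the stream is adaptive, or when the rule must be deterministic?
- What is the smallest possible constant in front of $\Gamma$?

**Leverage score sampling.** Cohen, Musco and Pachocki (2016) keep each point with probability proportional to an online ridge leverage score. Calandriello et al. (2017) extend this method to kernels, with $O(\varepsilon^{-2}\Gamma\log n)$ landmarks for a stream of length $n$. An extra logarithm is inherent to this way of sampling, because of the coupon collector effect. Adaptive streams have been treated with randomized methods by Braverman et al. (2021), Jiang et al. (2023) and Goranci et al. (2026); see also the survey of Woodruff and Zhou (2026). To our knowledge, no earlier bound for adaptive streams reaches the order $\Gamma/\varepsilon^2$.

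**Barrier methods.** Offline, Batson et al. (2012) remove the logarithm by trapping the spectrum between two moving barriers. Their method and its randomized version (Lee and Sun, 2015) inspect all the points before each choice.

The closest work to ours is the online barrier algorithm of Cohen, Musco and Pachocki (2016). For a stream in $\mathbb R^d$ fixed in advance, it keeps $O(\varepsilon^{-2}d\log(1+\|K\|_2/\lambda))$ points in expectation. The same paper proves a lower bound of this order. We use their two barrier matrices, with a different decision rule and a different analysis.

**Christoffel functions.** Fanuel et al. (2019) showed that past acceptances and rejections can be recorded as weights in a regularized Christoffel function. They also expressed conditioned Christoffel functions as ratios of determinants. With weights tending to infinity on accepted points and to zero on rejected points, they recover sequential sampling of a determinantal point process.

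The two barrier matrices similarly define two weighted Christoffel functions, and we allow the weights to be negative. The ratio of the two functions decides whether a point is kept. The determinants then count the landmarks.

**Roadmap**

1. Section 2 defines the problem, and Section 3 introduces the two Christoffel functions.
2. Section 4 gives the algorithm, Balanced Online Selection (BOS), and bounds the number of landmarks (Theorem 1).
3. Section 5 gives a lower bound with the same constant, valid even if the stream is known in advance (Theorem 2).
4. Section 6 draws consequences for Nyström approximation, Gaussian processes and graphs. All proofs are in the Appendix.

**Notations.** Let $k$ be a positive semidefinite kernel with reproducing kernel Hilbert space $\mathcal H$. For a stream $x_1,\dots,x_n$, put $\phi_i=k(x_i,\cdot)$. Let $K_i$ be the kernel matrix of the first $i$ points, and $K=K_n$. Row sampling in $\mathbb R^d$ is the case of the linear kernel.

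We write $\phi\phi^\top$ for the operator $f\mapsto\langle\phi,f\rangle\phi$, and $\preceq$ for the Loewner order. Determinants of operators are taken on the span of $\phi_1,\dots,\phi_n$. Logarithms are natural, and arithmetic is exact.

## 2 Online spectral approximation

### 2.1 Admissible weights

Fix $\lambda>0$. Given weights $w_j\ge0$, define

$$
M_i=\lambda\mathbb I+\sum_{j\le i}\phi_j\phi_j^\top,\qquad 
\widetilde M_i=\lambda\mathbb I+\sum_{j\le i}w_j\phi_j\phi_j^\top,\qquad 
\mathcal C_i=\{j\le i:w_j>0\}.
$$

**Definition 1 (Admissible weights).** Let $0<\alpha<1<\beta$. The weights are *$(\alpha,\beta)$-admissible* if

$$
\alpha M_i\preceq\widetilde M_i\preceq\beta M_i\quad\text{for all } i\le n. \tag{1}
$$

The *distortion* is $\kappa=\beta/\alpha$. A deterministic rule is *online* if $w_i$ depends only on $x_1,\dots,x_i$.

All prefixes appear in (1) because an online rule does not know when the stream ends. The usual choice is $(\alpha,\beta)=(1-\varepsilon,1+\varepsilon)$.

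### 2.2 Information gain and Specht's ratio

Put

$$
\Gamma_i=\log\det(M_i/\lambda)=\log\det(\mathbb I+K_i/\lambda).
$$

This is twice the information gain of a Gaussian process observed with noise variance $\lambda$. In $\mathbb R^d$, we have $\Gamma_n\le d\log(1+\|K\|_2/\lambda)$.

The constant in our results compares arithmetic and geometric means.

**Definition 2 (Specht, 1960).** For $\theta\in(0,1)$ and $\kappa>1$, let

$$
J(\theta,\kappa)=\log\frac{\theta\kappa+1-\theta}{\kappa^\theta},\qquad 
S(\kappa)=\max_{\theta}e^{J(\theta,\kappa)}=\frac{(\kappa-1)\,\kappa^{1/(\kappa-1)}}{e\log\kappa}.
$$

The function $J$ is positive, increasing in $\kappa$ and concave in $\theta$. Its maximum is attained at $\theta_\star=\frac1{\log\kappa}-\frac1{\kappa-1}$.

## 3 Christoffel functions with signed weights

### 3.1 A determinant formula

Let $\eta_j$ be real numbers, possibly negative, such that $N=\lambda\mathbb I+\sum_j\eta_j\phi_j\phi_j^\top\succ0$. For a point $x$ with $\phi=k(x,\cdot)\neq0$, define

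$$
C_N(x)=\min_{f\in\mathcal H,\ f(x)=1}\ \sum_j\eta_jf(x_j)^2+\lambda\|f\|_{\mathcal H}^2=\frac1{\langle\phi,N^{-1}\phi\rangle}.
$$

For positive weights this is, up to normalization, the weighted Christoffel function used by Fanuel et al. (2019). The following form of the matrix determinant lemma plays the role of their determinant formula.

**Proposition 1 (Adding a signed weight).** *Let $\xi=C_N(x)$ and $N'=N+\eta\,\phi\phi^\top$ with $\eta\in\mathbb R$. Then $N'\succ0$ if and only if $\xi+\eta>0$. In that case,*

$$
C_{N'}(x)=\xi+\eta\qquad\text{and}\qquad\frac{\det N'}{\det N}=\frac{\xi+\eta}{\xi}.
$$

### 3.2 A pair of weightings

From now on, set

$$
\theta=\frac{\beta-1}{\beta-\alpha},\qquad \eta^+(w)=\frac{\beta-w}{\beta-1},\qquad\eta^-(w)=\frac{w-\alpha}{1-\alpha}.
$$

The decisions made so far are recorded in two operators,

$$
M_i^\pm=\lambda\mathbb I+\sum_{j\le i}\eta^\pm(w_j)\,\phi_j\phi_j^\top .
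$$

A rejected point has a negative weight in $M_i^-$, and a landmark with $w_j>\beta$ has a negative weight in $M_i^+$. Direct substitution gives

$$
M_i^+=\frac{\beta M_i-\widetilde M_i}{\beta-1},\qquad 
M_i^-=\frac{\widetilde M_i-\alpha M_i}{1-\alpha},\qquad 
\theta M_i^++(1-\theta)M_i^-=M_i. \tag{2}
$$

By the first two identities, (1) holds as long as both operators are positive definite. By the third identity and the concavity of $\log\det$, we then have

$$
\Psi_i:=\theta\log\det(M_i^+/\lambda)+(1-\theta)\log\det(M_i^-/\lambda)\le\Gamma_i. \tag{3}
$$

It therefore suffices to find a rule under which $\Psi_i$ never decreases and grows by a fixed amount at each landmark.

## 4 Deterministic online landmark selection

BOS first computes the values that the two Christoffel functions would take at $x_i$ if this point were rejected. If the first is at most $\kappa$ times the second, the point is rejected. Otherwise it is kept, with the weight that makes the two values equal. Points with $\phi_i=0$ receive weight zero and are skipped.

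> **Algorithm 1: BOS.**
>
> **input:** $\lambda>0$ and $0<\alpha<1<\beta$, with $\kappa=\beta/\alpha$.
>
> **initialization:** $M_0^+=M_0^-=\lambda\mathbb I$.
>
> **for** $i=1,2,\dots$ **do**
>
> 1. Compute $\xi^\pm=C_{M_{i-1}^\pm}(x_i)$ and $r^\pm=\xi^\pm+\eta^\pm(0)$.
> 2. If $r^+\le\kappa r^-$, set $w_i=0$. Otherwise, set $w_i=\frac{(\beta-1)(1-\alpha)}{\beta-\alpha}\,(r^+-r^-)$.
> 3. Update $M_i^\pm=M_{i-1}^\pm+\eta^\pm(w_i)\,\phi_i\phi_i^\top$.

**Theoretical guarantees.** By Proposition 1, each step reduces to an inequality between real numbers.

**Lemma 1 (One step).** *For any $\xi^+,\xi^->0$, the weight $w$ chosen by BOS satisfies $w\ge0$, $\ \xi^\pm+\eta^\pm(w)>0$, and*

$$
\theta\log\frac{\xi^++\eta^+(w)}{\xi^+}+(1-\theta)\log\frac{\xi^-+\eta^-(w)}{\xi^-}\ \ge\ J(\theta,\kappa)\,\mathbf 1\{w>0\}.
$$

**Theorem 1 (Main result).** *For every kernel and every stream, BOS produces $(\alpha,\beta)$-admissible weights, and*

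$$
|\mathcal C_i|\le\frac{\Gamma_i}{J(\theta,\kappa)}\qquad\text{for all } i.
$$

*In particular:*

*(i) For $(\alpha,\beta)=(1-\varepsilon,1+\varepsilon)$ with $\varepsilon\in(0,1)$,*

$$
|\mathcal C_i|\le\frac{2\,\Gamma_i}{-\log(1-\varepsilon^2)}\le\frac{2\,\Gamma_i}{\varepsilon^2}.
$$

*(ii) For any $\kappa>1$, the choice $\alpha=1/(\kappa-\theta_\star(\kappa-1))$ and $\beta=\kappa\alpha$ gives*

$$
|\mathcal C_i|\le\frac{\Gamma_i}{\log S(\kappa)}.
$$

The rule is deterministic and the bound holds for every stream. It therefore also holds when an adversary chooses $x_i$ after seeing the whole state of the algorithm.

**Remark 1 (Computation).** In $\mathbb R^d$, each step takes two Sherman–Morrison updates, hence $O(d^2)$ time and memory. For a general kernel, let $R^\pm_{ij}=\langle\phi_i,(M^\pm_{j-1})^{-1}\phi_j\rangle$ for $j\le i$. The same updates give

$$
R^\pm_{ij}=\frac{k(x_i,x_j)}{\lambda}-\sum_{l<j}\frac{\eta^\pm(w_l)}{1+\eta^\pm(w_l)R^\pm_{ll}}\,R^\pm_{il}R^\pm_{jl},\qquad \xi^\pm=1/R^\pm_{ii}.
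$$

Step $i$ then takes $i$ kernel evaluations and $O(i^2)$ operations. This implementation uses the rejected points, so it needs more working memory than the sampler of Calandriello et al. (2017).

The same bound holds when a whole batch of points must receive a common weight. The offline version of that problem was solved by de Carli Silva et al. (2016).

**Proposition 2 (Batches).** *Replace each $\phi_i\phi_i^\top$ by an arbitrary positive semidefinite operator $A_i$ of finite rank, and let $\Gamma_i=\log\det(M_i/\lambda)$. Then there is a deterministic online rule satisfying all the conclusions of Theorem 1.*

## 5 Optimality of the number of landmarks

The hard stream consists of Gaussian vectors whose lengths grow geometrically. The next lemma shows that no choice of weights can give such vectors an unusually narrow spectrum, even if the weights are chosen after seeing all the vectors.

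**Lemma 2 (Uniform spread of the spectrum).** *Fix an integer $R\ge1$ and a number $H\ge1$. For each $d$, draw independent vectors $u_1,\dots,u_{Rd}\sim\mathcal N(0,\mathbb I_d/d)$, and put $W(s)=\sum_js_ju_ju_j^\top$. Almost surely, the following holds for all large $d$. For all $s,z\in[0,H]^{Rd}$ with $\sum_j(z_j-1)^2\le d$,*

$$
\lambda_{\min}(W(s))-1\ \le\ \frac1d\sum_jz_j^2s_j\ \le\ \lambda_{\max}(W(s))+1 .
$$

Applied to every prefix, this lemma limits how fast $\widetilde M_i$ can grow per landmark while its condition number stays bounded.

**Theorem 2 (Matching lower bound).** *Let $\lambda>0$, $\ 0<\alpha<1<\beta$, $\ \kappa=\beta/\alpha$ and $0<c<1/\log S(\kappa)$. For every sufficiently large $d$, there is a stream in $\mathbb R^d$ for which all $(\alpha,\beta)$-admissible weights satisfy*

$$
|\mathcal C_n|\ \ge\ c\,d\log(1+\|K\|_2/\lambda)\ \ge\ c\,\Gamma_n .
$$

*Moreover, $\Gamma_n\to\infty$ for these streams as $d\to\infty$.*

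**Discussion.** Theorems 1(ii) and 2 show that the minimax number of landmarks per unit of $\Gamma_n$ at distortion $\kappa$ is exactly $1/\log S(\kappa)$. The upper bound is achieved by a deterministic online rule against an adaptive adversary. The lower bound applies to any admissible weights, however they are found.

For the symmetric interval $1\pm\varepsilon$, Hoeffding's lemma gives $\log S(\kappa)\le(\log\kappa)^2/8$. The best constant therefore lies between $2/\operatorname{artanh}^2\varepsilon$ and $2/\varepsilon^2$, so it equals $2/\varepsilon^2-O(1)$. Optimality is meant in the worst case over kernels and streams. A particular kernel may need fewer landmarks.

The constant has an interpretation in random matrix theory. Batson et al. (2012) noted that their offline distortion is the ratio of the edges of the Marchenko–Pastur law. By Lemma 3 below, the optimal online distortion at $c$ landmarks per unit of $\Gamma_n$ is the ratio of the two roots of $\gamma-1-\log\gamma=1/c$. These roots are the spectral edges of an exponentially weighted sample covariance matrix (Pafka et al., 2004).

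## 6 Consequences

### 6.1 Nyström approximation and posterior variance

Let $L_{\mathcal C}(K)=K_{\mathcal C}K_{\mathcal C\mathcal C}^{\dagger}K_{\mathcal C}^\top$ be the Nyström approximation built from the columns in $\mathcal C$, where $\dagger$ denotes the pseudo-inverse. Let $\sigma_i^2(x)$ be the Gaussian process posterior variance given $x_1,\dots,x_i$ with noise variance $\lambda$. Let $\widetilde\sigma_i^2(x)$ be the posterior variance given only the landmarks, with noise variances $\lambda/w_j$.

**Corollary 1.** *Run BOS with $(\alpha,\beta)=(1-\varepsilon,1+\varepsilon)$. For all $i$ and $x$,*

$$
0\preceq K_i-L_{\mathcal C_i}(K_i)\preceq\frac{\varepsilon\lambda}{1-\varepsilon}\,\mathbb I,\qquad 
\frac{\sigma_i^2(x)}{1+\varepsilon}\le\widetilde\sigma_i^2(x)\le\frac{\sigma_i^2(x)}{1-\varepsilon}.
$$

*For $\varepsilon=1/2$, the Nyström error is at most $\lambda$ with at most $7\,\Gamma_i$ landmarks.*

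### 6.2 Approximation without regularization

Let $\Sigma_i=\sum_{j\le i}\phi_j\phi_j^\top$. Let $\mathcal B$ be the set of times at which the rank of $\Sigma_i$ increases, and put $\Sigma_{\mathcal B}=\sum_{j\in\mathcal B}\phi_j\phi_j^\top$. We write $\operatorname{pdet}$ for the product of the nonzero eigenvalues.

**Corollary 2.** *There is a deterministic online rule such that $(1-\varepsilon)\Sigma_i\preceq\sum_{j\le i}w_j\phi_j\phi_j^\top\preceq(1+\varepsilon)\Sigma_i$ for all $i$, and*

$$
|\mathcal C_n|\le|\mathcal B|+\frac2{\varepsilon^2}\log\frac{\operatorname{pdet}\Sigma_n}{\operatorname{pdet}\Sigma_{\mathcal B}} .
$$

*In particular, suppose that the edges of a connected unweighted graph with $p$ vertices and $\mathsf T$ spanning trees arrive in any order. Then the rule maintains a $(1\pm\varepsilon)$ spectral sparsifier with at most $p-1+2\varepsilon^{-2}\log\mathsf T$ edges.*

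### 6.3 Running BOS on the projector kernel

When all the data are available, Fanuel et al. (2019) apply their sequential sampler to the projector kernel $P=K(K+\lambda\mathbb I)^{-1}$. The same device replaces $\Gamma_n$ by the effective dimension $\operatorname{Tr}P$ in our bound.

**Corollary 3.** *Run BOS on the kernel matrix $P$, with regularization $1$ and $(\alpha,\beta)=(1-\varepsilon/2,1+\varepsilon/2)$. The resulting weights satisfy $(1-\varepsilon)M_n\preceq\widetilde M_n\preceq(1+\varepsilon)M_n$ for the original kernel, and $|\mathcal C_n|\le8\varepsilon^{-2}\operatorname{Tr}P$.*

Subsets of this size, up to a constant, were already known (Batson et al., 2012; Cohen, Nelson and Woodruff, 2016). BOS finds one in a single pass, in any order.

## 7 Conclusion

Comparing two signed Christoffel functions gives a deterministic solution of online row sampling whose constant is optimal at every distortion. For general kernels, the rule consults the rejected points. We do not know whether the same constant can be reached while storing only the landmarks.

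## Appendix A. Useful results

The lower bound uses the following standard facts.

**(F1) Gaussian concentration.** If $F$ is an $L$-Lipschitz function of a standard Gaussian vector, then $\Pr(|F-\mathbb EF|>t)\le2e^{-t^2/(2L^2)}$.

**(F2) Extreme singular values** (Davidson and Szarek, 2001). Let $R\ge1$ be an integer, and let $U$ be a $d\times Rd$ matrix with independent $\mathcal N(0,1/d)$ entries. With probability at least $1-2e^{-d/2}$, its $d$ singular values lie in $[\sqrt R-2,\sqrt R+2]$.

**(F3) Mirsky's inequality.** The ordered singular values of two matrices of equal size satisfy $\sum_l(\sigma_l(X)-\sigma_l(Y))^2\le\|X-Y\|_F^2$.

**(F4) Marchenko–Pastur theorem** (Marchenko and Pastur, 1967; Silverstein and Bai, 1995). In the setting of Lemma 2, let $s=s^{(d)}\in[0,H]^{Rd}$ be deterministic. Suppose that $\frac1d\sum_j\delta_{s_j}$ converges weakly to $\nu$ along a sequence $d\to\infty$. Then the empirical eigenvalue distribution of $W(s)$ converges weakly, in probability, to a probability measure $\mu$. Its Cauchy transform $g(t)=\int(t-x)^{-1}\mathrm d\mu(x)$ satisfies

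$$
t=\frac1{g(t)}+\int\frac{s}{1-s\,g(t)}\,\mathrm d\nu(s)\qquad\text{for }\operatorname{Im}t>0. \tag{4}
$$

We also need two explicit test functions.

**Lemma 3.** *Let $\rho>0$, and let $\gamma_-<1<\gamma_+$ be the roots of $\gamma-1-\log\gamma=\rho$. Then $\log S(\gamma_+/\gamma_-)=\rho$. Furthermore, define*

$$
z_\pm(t)=\frac1{1-(1-1/\gamma_\pm)\,e^{-\rho t}},\qquad t\ge0 .
$$

*Then $z_+$ decreases from $\gamma_+$ to $1$, $\ z_-$ increases from $\gamma_-$ to $1$, and*

$$
\int_0^\infty(z_\pm(t)-1)^2\,\mathrm dt=1,\qquad\int_0^\infty\rho e^{-\rho t}z_\pm(t)^2\,\mathrm dt=\gamma_\pm .
$$

*Proof.* Let $\kappa=\gamma_+/\gamma_-$. Subtracting the two root equations gives $\log\kappa=\gamma_+-\gamma_-$, so $\log\kappa/(\kappa-1)=\gamma_-$. Definition 2 then gives $\log S(\kappa)=\gamma_--1-\log\gamma_-=\rho$.

The monotonicity is immediate. For the integrals, put $q=1-1/\gamma_\pm$ and $v=e^{-\rho t}$. They become

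$$
\frac1\rho\int_0^1\frac{q^2v\,\mathrm dv}{(1-qv)^2}=\frac1\rho\Big[\frac1{1-qv}+\log(1-qv)\Big]_0^1=\frac{\gamma_\pm-1-\log\gamma_\pm}{\rho}=1
$$

and $\int_0^1(1-qv)^{-2}\,\mathrm dv=1/(1-q)=\gamma_\pm$. ∎

## Appendix B. Proofs of the results of Sections 3 and 4

### B.1 Proof of Proposition 1

Let $\psi=N^{-1/2}\phi$, so that $\|\psi\|^2=1/\xi$. The operator $N^{-1/2}N'N^{-1/2}=\mathbb I+\eta\psi\psi^\top$ has eigenvalue $1+\eta/\xi$ along $\psi$, and is the identity on the orthogonal complement. This gives the positivity criterion and the determinant ratio. Under the constraint $f(x)=1$, the objectives defining $C_{N'}(x)$ and $C_N(x)$ differ by the constant $\eta$. ∎

### B.2 Proof of Lemma 1

We use the identities

$$
\theta\,\eta^+(0)=\frac{\beta}{\beta-\alpha},\qquad(1-\theta)\,\eta^-(0)=-\frac{\alpha}{\beta-\alpha}. \tag{5}
$$

Note that $r^+>0$ in all cases.

**Rejection.** Suppose that $r^+\le\kappa r^-$, so that $r^->0$. The weighted arithmetic–geometric mean inequality and (5) give

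$$
\Big(\frac{\xi^+}{r^+}\Big)^{\theta}\Big(\frac{\xi^-}{r^-}\Big)^{1-\theta}
\le\theta\frac{\xi^+}{r^+}+(1-\theta)\frac{\xi^-}{r^-}
=1-\frac1{\beta-\alpha}\Big(\frac\beta{r^+}-\frac\alpha{r^-}\Big)\le1 .
$$

This is the claim for $w=0$.

**Acceptance.** Suppose that $r^+>\kappa r^-$. Since $r^+>0$ and $\kappa>1$, we have $r^+>r^-$, and hence $w>0$. The two new values are

$$
\xi^++\eta^+(w)=r^+-(1-\theta)(r^+-r^-),\qquad \xi^-+\eta^-(w)=r^-+\theta(r^+-r^-).
$$

Both equal $D=\theta r^++(1-\theta)r^-$. By (5), $D=\theta\xi^++(1-\theta)\xi^-+1>0$.

Again by (5),

$$
Q:=\theta\,\frac{\xi^+}\kappa+(1-\theta)\xi^-=\theta\,\frac{r^+}\kappa+(1-\theta)r^- .
$$

The first expression for $Q$ and the arithmetic–geometric mean inequality give $(\xi^+)^\theta(\xi^-)^{1-\theta}\le\kappa^\theta Q$. The second expression gives

$$
D-(\theta\kappa+1-\theta)\,Q=\theta(1-\theta)(\kappa-1)\Big(\frac{r^+}\kappa-r^-\Big)>0 .
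$$

Therefore

$$
\frac{D}{(\xi^+)^\theta(\xi^-)^{1-\theta}}\ge\frac{\theta\kappa+1-\theta}{\kappa^\theta}=e^{J(\theta,\kappa)}. \qquad ∎
$$

### B.3 Proof of Theorem 1

Initially $M_0^\pm\succ0$ and $\Psi_0=0$. If $M_{i-1}^\pm\succ0$, then Proposition 1 and Lemma 1 show that $M_i^\pm\succ0$ and

$$
\Psi_i-\Psi_{i-1}\ge J(\theta,\kappa)\,\mathbf 1\{w_i>0\}.
$$

Admissibility follows from (2). Summing over the steps and using (3) gives $J(\theta,\kappa)\,|\mathcal C_i|\le\Psi_i\le\Gamma_i$.

In case (i), $\theta=1/2$ and $J(\theta,\kappa)=\log\frac{\kappa+1}{2\sqrt\kappa}=-\frac12\log(1-\varepsilon^2)$. In case (ii), $1/\alpha\in(1,\kappa)$, so $\alpha<1<\beta$. Moreover, $\theta=(\kappa-1/\alpha)/(\kappa-1)=\theta_\star$. ∎

### B.4 Proof of Proposition 2

Equations (2) and (3) are unchanged, so it suffices to replace Lemma 1. If $A_i=0$, take $w_i=0$. Otherwise, put $N_t^\pm=M_{i-1}^\pm+t\,\eta^\pm(0)A_i$, and let $t\in[0,1]$ maximize

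$$
F(t)=\theta\log\det N_t^++(1-\theta)\log\det N_t^- ,
$$

with $F(t)=-\infty$ unless $N_t^-\succ0$. In particular, $F(t)\ge F(0)$. If $t=1$, take $w_i=0$. The potential $\Psi$ then does not decrease.

If $t<1$, define $\xi^\pm=1/\operatorname{Tr}((N_t^\pm)^{-1}A_i)$ and $D=\theta\xi^++(1-\theta)\xi^-$. By (5), the condition $F'(t)\le0$ reads $\xi^+\ge\kappa\xi^-$. Take

$$
w_i=1-t+(\beta-1)(\xi^+-D)>0 .
$$

Since $(\beta-1)(\xi^+-D)=(1-\alpha)(D-\xi^-)$, this choice gives

$$
M_i^\pm=N_t^\pm+(D-\xi^\pm)A_i+(1-t)A_i .
$$

For each sign, let $e_l$ be the eigenvalues of $(D-\xi^\pm)(N_t^\pm)^{-1}A_i$. They have a common sign, and their sum is $D/\xi^\pm-1>-1$. Hence every $1+e_l$ is positive, and $\prod_l(1+e_l)\ge1+\sum_le_l=D/\xi^\pm$.

Adding $(1-t)A_i$ preserves positivity and cannot decrease determinants. Thus $M_i^\pm\succ0$ and

$$
\Psi_i-\Psi_{i-1}\ge\log\frac{D}{(\xi^+)^\theta(\xi^-)^{1-\theta}}=J(\theta,\xi^+/\xi^-)\ge J(\theta,\kappa). \qquad ∎
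$$

## Appendix C. Proofs of the results of Section 5

### C.1 Proof of Lemma 2

**Proof strategy.** Spectral distributions concentrate with failure probability $e^{-\Omega(d^2)}$, as in Guionnet and Zeitouni (2000). A net of weight vectors has only $e^{O(d)}$ elements. Hence (F4) remains valid for weights that depend on the vectors, and the two inequalities can be read from (4).

**Uniform concentration.** Let $U$ have columns $u_j$. For a rational $q>0$, define

$$
F_q(s)=\frac1d\sum_{l=1}^d\min\Big\{q,\sqrt{\lambda_l(W(s))}\Big\},\qquad \bar F_q(s)=\mathbb E\,F_q(s).
$$

The square roots are the singular values of $U\operatorname{Diag}(\sqrt s)$. By (F3), $F_q(s)$ is a $(\sqrt H/d)$-Lipschitz function of the standard Gaussian matrix $\sqrt d\,U$. For fixed $s$ and $\tau>0$, (F1) gives

$$
\Pr\big(|F_q(s)-\bar F_q(s)|>\tau\big)\le2e^{-\tau^2d^2/(2H)}.
$$

Round each $\sqrt{s_j}$ down to a multiple of $\tau$. This leaves at most $(1+\sqrt H/\tau)^{Rd}$ weight vectors. By (F3), rounding changes $F_q$ by at most $\tau\|U\|_F/\sqrt d$, and it changes $\bar F_q$ by at most $\tau\sqrt R$.

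Apply a union bound, (F2) and the Borel–Cantelli lemma, and let $\tau\to0$ along a sequence. Almost surely, $\|U\|_2\le\sqrt R+2$ for all large $d$, and

$$
\sup_{s\in[0,H]^{Rd}}|F_q(s)-\bar F_q(s)|\to0\qquad\text{for every rational } q>0. \tag{6}
$$

Fix a realization with these properties.

**Passing to a limit.** Suppose that the lemma fails for infinitely many $d$, with vectors $s^{(d)}$ and $z^{(d)}$. Pass to a subsequence along which:

- $\frac1d\sum_j\delta_{(s_j,z_j)}$ converges weakly to a measure $\pi$ on $[0,H]^2$;
- $\lambda_{\min}(W(s^{(d)}))\to a$ and $\lambda_{\max}(W(s^{(d)}))\to b$.

Then $\int(z-1)^2\,\mathrm d\pi\le1$. The number $I=\int z^2s\,\mathrm d\pi$ satisfies $I\le a-1$ or $I\ge b+1$. We obtain a contradiction by showing that $a\le I\le b$.

Since the realization is fixed, $s^{(d)}$ is a deterministic sequence. Apply (F4) to an independent copy of the vectors, with $\nu$ the first marginal of $\pi$. This gives

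$$
\bar F_q(s^{(d)})\to\int\min\{q,\sqrt x\}\,\mathrm d\mu(x).
$$

By (6), $F_q(s^{(d)})$ has the same limit. These test functions determine weak convergence of probability measures on $[0,\infty)$. The eigenvalue distributions of the fixed realization therefore converge to $\mu$, and $\mu$ is supported in $[a,b]$.

**The lower edge.** For real $t<a$, write $g(t)=-1/y$ with $y>0$. Equation (4) extends to $t$ by continuity. Since $\frac{sy}{s+y}=\min_z\{z^2s+(z-1)^2y\}$, we get

$$
t=-y+\int\frac{sy}{s+y}\,\mathrm d\pi\le-y+I+y\int(z-1)^2\,\mathrm d\pi\le I .
$$

Hence $a\le I$.

**The upper edge.** For large real $t$, equation (4) reads

$$
t\,g(t)=1+\sum_{l\ge1}g(t)^l\int s^l\,\mathrm d\pi,\qquad\text{where}\quad g(t)=\sum_{l\ge0}t^{-l-1}\int x^l\,\mathrm d\mu .
$$

Both sides of the first identity expand into power series in $1/t$ with nonnegative coefficients, so these coefficients agree. By Tonelli's theorem, the identity holds for every $t>b$, where its left side is finite.

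Thus, for $t>b$ and $y=1/g(t)$, we have $s<y$ for $\pi$-almost every $s$, and (4) holds. For $s<y$, we have $\frac{sy}{y-s}=\max_z\{z^2s-(z-1)^2y\}$. Therefore

$$
t=y+\int\frac{sy}{y-s}\,\mathrm d\pi\ge y+I-y\int(z-1)^2\,\mathrm d\pi\ge I .
$$

Hence $I\le b$. ∎

### C.2 Proof of Theorem 2

By rescaling the vectors, we may assume that $\lambda=1$.

**Choosing the constants.** Since $S$ is continuous, there are $\delta>0$ and $\rho>0$ such that $\kappa'=\kappa e^{3\delta}$ satisfies

$$
\log S(\kappa')<\rho<1/c .
$$

Take $\gamma_\pm$ and $z_\pm$ from Lemma 3. As $S$ is increasing, $\Delta:=\gamma_+-\kappa'\gamma_-$ is positive. Put $A=4\kappa'/\Delta$, and choose an integer $T\ge2$ so large that

$$
\frac{(T-1)\delta-\log((2+A)/\alpha)}{\rho}\ \ge\ c\,(T+1)\delta. \tag{7}
$$

Choose an integer $B>4$ with $(1\pm2/\sqrt B)^2\in[e^{-\delta},e^\delta]$. Finally, set $R=BT$ and $H=\max\{\gamma_+,\,2\beta e^{(T+1)\delta}\}$. None of these constants depends on $d$.

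**Defining the stream.** Split the vectors $u_1,\dots,u_{Rd}$ of Lemma 2 into $T$ consecutive blocks of size $Bd$. By (F1), (F2) and the Borel–Cantelli lemma, we can fix a realization such that, for all large $d$:

- the conclusion of Lemma 2 holds;
- $\|u_j\|^2\ge1/2$ for every $j$;
- each block satisfies $e^{-\delta}\mathbb I\preceq\frac1B\sum_{j\in\text{block}}u_ju_j^\top\preceq e^\delta\mathbb I$.

Let $n=Rd$. For $j$ in block $b\in\{1,\dots,T\}$, set

$$
\phi_j=\sqrt{(e^{b\delta}-e^{(b-1)\delta})/B}\;u_j .
$$

At the end of block $b$, the spectrum of $M_i$ lies in $[e^{(b-1)\delta},e^{(b+1)\delta}]$. Since $M_i$ is nondecreasing in $i$, its spectrum lies in $[e^{(b-2)\delta},e^{(b+1)\delta}]$ throughout that block. Consequently, all admissible weights satisfy

$$
\lambda_{\max}(\widetilde M_i)\le\kappa'\lambda_{\min}(\widetilde M_i)\ \text{ for all } i,\qquad 
\alpha e^{(T-1)\delta}\,\mathbb I\preceq\widetilde M_n\preceq\beta e^{(T+1)\delta}\,\mathbb I. \tag{8}
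$$

**An inequality for each prefix.** Consider admissible weights with landmarks $j_1<\dots<j_m$. Define $s_l$ by $w_{j_l}\phi_{j_l}\phi_{j_l}^\top=s_lu_{j_l}u_{j_l}^\top$. By (8) and $\|u_j\|^2\ge1/2$, we have $s_l\le H$.

Fix $l\le m$. We apply Lemma 2 once for each sign. For $v\le l$, the index $j_v$ receives the weight $s_v$ and the test value $z_\pm((l-v+1)/d)$. All other indices receive weight $0$ and test value $1$. These test values are allowed, because $(z_\pm-1)^2$ is decreasing with integral $1$, so that $\sum_{r\ge1}(z_\pm(r/d)-1)^2\le d$.

For these weights $\widetilde M_{j_l}=\mathbb I+W(s)$. Lemma 2 and (8) therefore give

$$
\frac1d\sum_{v\le l}z_+\Big(\frac{l-v+1}d\Big)^2s_v\ \le\ \lambda_{\max}(\widetilde M_{j_l})\ \le\ \kappa'\Big(2+\frac1d\sum_{v\le l}z_-\Big(\frac{l-v+1}d\Big)^2s_v\Big).
$$

Put $h_r=z_+(r/d)^2-\kappa'z_-(r/d)^2$ and $p_l=\frac1d\sum_{v\le l}s_v$, with $p_0=0$. By Lemma 3, the sequence $h_r$ is bounded and decreasing. Summation by parts turns the last display into

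$$
h_1p_l\le2\kappa'+\sum_{r=1}^{l-1}(h_r-h_{r+1})\,p_{l-r}. \tag{9}
$$

**Bounding the growth.** Define

$$
\Delta_d=h_1-\sum_{r\ge1}(h_r-h_{r+1})e^{-\rho r/d}=\sum_{r\ge1}h_r\big(e^{-\rho(r-1)/d}-e^{-\rho r/d}\big).
$$

By dominated convergence and Lemma 3,

$$
\Delta_d\to\int_0^\infty\rho e^{-\rho t}\big(z_+(t)^2-\kappa'z_-(t)^2\big)\,\mathrm dt=\Delta .
$$

Take $d$ so large that $\Delta_d\ge\Delta/2$. Let $A'=\max_{0\le l\le m}p_le^{-\rho l/d}$. At a maximizing index $l$, inequality (9) and $h_r\ge h_{r+1}$ give $A'e^{\rho l/d}\Delta_d\le2\kappa'$. Hence $A'\le A$, and in particular $p_m\le Ae^{\rho m/d}$.

**Counting the landmarks.** Lemma 2 with $z\equiv1$, together with (8), gives

$$
\alpha e^{(T-1)\delta}\le\lambda_{\min}(\widetilde M_n)\le2+p_m\le(2+A)\,e^{\rho m/d}.
$$

By (7), this implies $m\ge c\,d\,(T+1)\delta$. Since $1+\|K\|_2=\lambda_{\max}(M_n)\le e^{(T+1)\delta}$, the stated bound follows. Finally, $\Gamma_n\ge d(T-1)\delta\to\infty$. ∎

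## Appendix D. Proofs of the results of Section 6

### D.1 Proof of Corollary 1

Let $\Phi$ have columns $\phi_1,\dots,\phi_i$, and let $\Pi$ be the orthogonal projector onto the span of the landmarks. Then $K_i-L_{\mathcal C_i}(K_i)=\Phi^\top(\mathbb I-\Pi)\Phi\succeq0$. This matrix has the same nonzero eigenvalues as $(\mathbb I-\Pi)\Sigma_i(\mathbb I-\Pi)$.

If $\Pi f=0$, then (1) gives

$$
(1-\varepsilon)\big(\langle f,\Sigma_if\rangle+\lambda\|f\|^2\big)\le\langle f,\widetilde M_if\rangle=\lambda\|f\|^2 ,
$$

which proves the Nyström bound.

With $\phi=k(x,\cdot)$, the two variances are $\lambda\langle\phi,M_i^{-1}\phi\rangle$ and $\lambda\langle\phi,\widetilde M_i^{-1}\phi\rangle$. Their comparison follows by inverting (1). The last statement follows from Theorem 1(i) and $2/\log(4/3)<7$. ∎

### D.2 Proof of Corollary 2

Keep every point of $\mathcal B$ with weight $1$. Let $V$ have these points as columns, in order of arrival. For $j\notin\mathcal B$, write $\phi_j=Va_j$. The vector $a_j$ involves only columns that have already arrived, so its inner products with the earlier vectors $a_l$ are known at time $j$. Run BOS on the stream $(a_j)_{j\notin\mathcal B}$ with $\lambda=1$ and $(\alpha,\beta)=(1-\varepsilon,1+\varepsilon)$.

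Let $V_i$ be $V$ with the columns arriving after time $i$ set to zero. Then

$$
\Sigma_i=V_i\Big(\mathbb I+\sum_{j\le i,\ j\notin\mathcal B}a_ja_j^\top\Big)V_i^\top ,
$$

and the same identity holds with weights. The approximation follows from (1) by congruence. The count follows from Theorem 1(i), because

$$
\det\Big(\mathbb I+\sum_{j\notin\mathcal B}a_ja_j^\top\Big)=\frac{\operatorname{pdet}\Sigma_n}{\operatorname{pdet}\Sigma_{\mathcal B}} .
$$

For a graph, let $\phi_j$ be the signed incidence vector of edge $j$. Then $\Sigma_n$ is the Laplacian and $\mathcal B$ is a spanning tree. The matrix-tree theorem gives $\operatorname{pdet}\Sigma_n=p\,\mathsf T$ and $\operatorname{pdet}\Sigma_{\mathcal B}=p$. ∎

### D.3 Proof of Corollary 3

The vectors $\psi_j=M_n^{-1/2}\phi_j$ have Gram matrix $P$ and satisfy $\sum_j\psi_j\psi_j^\top\preceq\mathbb I$. By Theorem 1,

$$
\pm\sum_j(w_j-1)\psi_j\psi_j^\top\preceq\frac\varepsilon2\Big(\mathbb I+\sum_j\psi_j\psi_j^\top\Big)\preceq\varepsilon\,\mathbb I .
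$$

Congruence by $M_n^{1/2}$ gives the approximation. The number of landmarks is at most $8\varepsilon^{-2}\log\det(\mathbb I+P)\le8\varepsilon^{-2}\operatorname{Tr}P$. ∎
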